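# HOW FAR CAN MEASUREMENT REUSE GO? A MEMORY–DEPTH TRADE-OFF FOR BLACK-BOX TOMOGRAPHY OF RESIDUAL STREAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Measurement information multiple-reuse (MIMR) runs a deep quantum network by measuring each residual branch and adding the result to a classical record. We ask how accurate such a record can be. There are $l$ branches with $D$-dimensional outputs, each given by a black-box state-preparation circuit that may be called $q\ge D$ times. Classical information is free, and at most $M$ qubits may cross each layer boundary. For $D$ at least a constant times $\log^2 l$, the optimal root-mean-square error at $M=0$ is $\Theta(\sqrt{lD}/q)$. We prove that reducing it by a factor of order $l^{\rho}$, for $0<\rho\le1/4$ with $l^\rho$ above a constant, takes $M\approx\rho^2D\log l$ qubits. The upper and lower bounds each match this expression up to a factor $O(\log(1/\rho))$. Thus $o(1)$ qubits per coordinate already give an unbounded gain, and one qubit per coordinate gives a gain of $\exp((\log l)^{1/2+o(1)})$. A polynomial gain is possible exactly when $M=\Omega(D\log l)$. The scheme makes a single pass and uses weak entanglement to anticorrelate the errors of different layers. The lower bound allows any number of passes and rests on an entropy power inequality for dependent chains.

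## 1 INTRODUCTION

Many quantum algorithms for deep networks measure their state between layers, so that the costs of successive nonlinear steps add rather than multiply (Kerenidis et al., 2020). Coherent alternatives have been developed for transformer blocks and residual convolutional networks (Guo et al., 2024; Rattew et al., 2025). When measurements are used, their errors accumulate with depth.

The MIMR scheme (Anonymous, 2024) reduces this loss by measuring only the residual branch. All earlier outcomes travel along the skip connection without being measured again. In simulations of a 12-layer vision transformer, this tolerates about twice the tomography error of the single-reuse baseline. It is natural to ask what the best possible interface between layers would achieve.

Two extreme cases are understood in essence. For one layer, van Apeldoorn et al. (2023) determine the query complexity of tomography up to logarithms, and they give unbiased estimation routines. Independent unbiased errors accumulate as $\sqrt l$. In distributed sensing, entanglement among $l$ sensors removes this factor from the estimate of a sum (Eldredge et al., 2018; Proctor et al., 2018; Zhuang et al., 2018). Between the extremes, Jarzyna & Demkowicz-Dobrzański (2013) found that probes of low bond dimension suffice for lossy interferometry. We know of no earlier result that determines the noiseless error as a function of the quantum memory. Fisher information cannot do so, since in the scalar case a GHZ probe maximizes it with one qubit across each cut.

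We determine this function up to a logarithmic factor in the exponent. One might expect $M/D$ qubits per coordinate to buy $M/D$ further bits of precision. The correct number is roughly $\sqrt{(M/D)\log l}$, until it saturates near $\frac12\log_2l$. In particular, MIMR with suitable unbiased tomography is optimal, up to constants in root-mean-square error, among all schemes with $M\le D/(\ln l\,\ln\ln l)$. Slightly more memory beats it by an unbounded factor.

## 2 TOMOGRAPHY OF A RESIDUAL STREAM

### 2.1 MOTIVATION: ONLY THE ACCUMULATED ERROR MATTERS

Consider a residual network $x_t=x_{t-1}+f_t(x_{t-1})$. A measured implementation holds a classical vector $\hat x_{t-1}$ and builds from it a circuit for $y_t=f_t(\hat x_{t-1})$. It then sets $\hat x_t=x_0+\hat S_t$, where $\hat S_t$ estimates
$$S_t=y_1+\dots+y_t .$$
Suppose that $f_t$ is $L_t$-Lipschitz and that $\|\hat S_t-S_t\|\le\delta$ for all $t$. Then $\|\hat x_t-x_t\|\le\delta+\sum_{s\le t}L_s\|\hat x_{s-1}-x_{s-1}\|$, and induction gives
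$$\|\hat x_t-x_t\|\le\delta\prod_{s\le t}(1+L_s).$$
The interface therefore has to control the errors of the partial sums. The errors of individual branches are free to cancel.

### 2.2 SCHEMES WITH BOUNDED QUANTUM MEMORY

Each $y_t\in\mathbb R^D$ satisfies $\|y_t\|_2\le1$ and is given by a unitary $U_t$ with
$$(\langle0|\otimes I)\,U_t\,|0\rangle|0\rangle=\sum_{i=1}^D y_{t,i}|i\rangle .$$
A *call* is one use of $U_t$, its inverse, or a controlled version of either. For a transformer with $n$ tokens of width $d$, we have $D=nd$. We write $\|v\|_{\rm rms}=\|v\|_2/\sqrt D$, which is at most $\|v\|_\infty$.

**Definition 2.1** *A $(q,M)$-scheme is a finite protocol among $l$ initially unentangled stations on a line.*

- *Only station $t$ may call $U_t$, and it makes at most $q$ calls.*
- *Stations may apply arbitrary operations and finite-outcome measurements to their own finite-dimensional registers. All outcomes enter a public record $R$, which may control every later action.*
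- *Stations may pass qubits to their neighbours. In every run, at most $M$ qubits in total cross each boundary.*

*The scheme is* single-pass *if the stations act once each, in order, and station $t$ publishes $\hat S_t$ before station $t+1$ begins.*

In a single-pass scheme, $M$ is the quantum memory kept between layers. Single-reuse and multiple-reuse tomography both have $M=0$.

## 3 THE MEMORY–DEPTH TRADE-OFF

Put
$$\nu=\frac{M}{D\ln l},\qquad \rho_+(\nu)=\sqrt{\nu\ln(e/\nu)},\qquad \rho_-(\nu)=\sqrt{\frac{\nu}{\ln(e/\nu)}},$$
with $\rho_\pm(0)=0$.

**Theorem 3.1 (Error of residual-stream tomography)** *There are absolute constants $c,C>0$ such that the following hold for all $l\ge16$ and $q\ge D\ge1$.*

*(a) Suppose that, for every choice of the unitaries, a $(q,M)$-scheme outputs $\hat S_l$ with $\|\hat S_l-S_l\|_{\rm rms}\le\delta$ with probability at least $2/3$. Then $\delta\ge c\sqrt D/q$. If $\nu\le1$, then also*
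$$\delta\ \ge\ c\,\frac{\sqrt D}{q}\;l^{\,1/2-C\rho_+(\nu)} .$$

*(b) If $D\ge C\ln^2l$ and $\nu\le1$, there is a single-pass $(q,M)$-scheme for which, with probability at least $0.9$,*
$$\max_{t\le l}\|\hat S_t-S_t\|_{\rm rms}\ \le\ C\,\frac{\sqrt D}{q}\;l^{\,1/2-c\rho_-(\nu)} .$$

*(c) If $D\ge C\ln^2l$ and $M\ge CD\ln l\,\ln\ln l$, there is such a scheme with error at most $C(\sqrt D/q)\ln l$.*

*In (b) and (c), each $U_t$ may depend arbitrarily on $\hat S_1,\dots,\hat S_{t-1}$. The $\ell_\infty$ error is at most $\sqrt{\ln(lD)}$ times the stated bound.*

**Remark.** Part (a) concerns only the final sum, with branches fixed in advance and stations that may be revisited. Part (b) delivers every partial sum online, in the closed loop of Section 2.1. Even so, the two savings in the exponent differ only by a factor $O(\ln(e/\nu))$.

### 3.1 FRAMEWORK

Station $t$ holds a pointer register with position variable $\xi_t\in\mathbb R^D$. It uses its calls to translate the pointer by $y_t$, as in the gradient algorithm of Jordan (2005), and then measures the position. The outcome is $y_t+\xi_t$. The number of calls is governed by the momentum of this one pointer, while the accumulated error is $\xi_1+\dots+\xi_t$.

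We therefore need a joint pointer state with small individual momenta, small partial sums of positions, and little entanglement across each cut. The outcomes are added to the record exactly as in MIMR.

### 3.2 THE SCHEME

We use a Gaussian wave function whose Haar coefficients at scale $2^j$ are shrunk by $2^{-\rho j}$. This is a wavelet model of power-law noise (Wornell, 1990). Correlating noise along a dyadic tree is also the standard device in private continual counting (Dwork et al., 2010; Chan et al., 2011; Bairaktari et al., 2026).

Each of the $\log_2l$ scales improves the error by a factor $2^{-\rho}$, which is a first-order effect in $\rho$. Across any cut, however, the state is locally equivalent to one with only $O(\rho^2)$ excitations per scale and coordinate. Compressing the $D$ coordinates jointly, in the manner of Schumacher (1995), leaves $O(\rho^2\ln(1/\rho)\,D\ln l)$ qubits. The details are in Appendix C.

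### 3.3 THE LOWER BOUND

Choose the branches independently at random. We show that the record reveals only $O(D)$ nats about each branch. We also show that, given the record, the branches on opposite sides of a boundary share only $O(M)$ nats. The following inequality then keeps their sum uncertain.

**Theorem 3.2 (Entropy power inequality for dependent chains)** *Let $l\ge4$ and let $R$ be finite-valued. Given each value of $R$, let $Y_1,\dots,Y_l\in\mathbb R^D$ have a bounded, compactly supported joint density. Suppose that*
$$h(Y_t\mid R)\ge Dh_0\quad\text{and}\quad I(Y_{\le t};Y_{>t}\mid R)\le\mu D\qquad\text{for all }t.$$
*Then for every $\epsilon\in(0,1/2]$, with $\lambda=\log_2(10/\epsilon)$,*
$$\frac1D\,h\Big(\sum_tY_t\,\Big|\,R\Big)\ \ge\ h_0+\frac12\ln l-2-\frac\epsilon4\log_2l-(6\lambda+2)\mu-\sqrt{\lambda\mu\log_2l}.$$

For stationary Gaussian sequences, the relation between past–future information and partial correlations is part of Szegő's theory; see Bingham (2012). Theorem 3.2 assumes neither stationarity nor Gaussianity. Earlier entropy power inequalities for dependent pairs include that of Johnson (2004), under a condition on score functions. Our two-summand step adapts the transport proof of Rioul (2017).

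Simply iterating that step would charge the whole budget $\mu$ at every scale. We avoid this by conditioning on thin gaps between blocks, so that each part of the dependence is charged at only $\lambda$ scales. Summing information costs over scales also underlies the classical streaming bound of Braverman et al. (2020).

## 4 CONSEQUENCES

### 4.1 EFFECT OF MEMORY ON THE ATTAINABLE GAIN

Assume $q\ge D\ge C\ln^2l$. Define the *gain* as $\sqrt{lD}/q$ divided by the optimal root-mean-square error. Substitution in Theorem 3.1 gives Table 1.

Table 1: Optimal gain as $l\to\infty$.

| Qubits per coordinate, $M/D$ | Gain |
|---|---|
| at most $1/(\ln l\,\ln\ln l)$ | $\Theta(1)$ |
| $\omega(\ln\ln l/\ln l)$ | unbounded |
| $1$ | $\exp\big((\ln l)^{1/2+o(1)}\big)$ |
| $o(\ln l)$ | $l^{o(1)}$ |
| $\Omega(\ln l)$ | $l^{\Omega(1)}$ |
| at least $C\ln l\,\ln\ln l$ | between $\Omega(\sqrt l/\ln l)$ and $O(\sqrt l)$ |

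### 4.2 OPTIMALITY OF MULTIPLE-REUSE AT SMALL MEMORY

MIMR was proposed with $\ell_\infty$ tomography, where $q$ may be smaller than $D$. The next statement covers that case too.

**Corollary 4.1** *Let $l\ge16$, $D\ge C\ln^2l$, $q\ge1$ and $D'=\min\{D,q\}$. If $M\le D'/(\ln l\,\ln\ln l)$, then every $(q,M)$-scheme with success probability $2/3$ has worst-case $\ell_\infty$ error $\Omega(\sqrt{lD'}/q)$ on $S_l$. A single-pass scheme with $M=0$ attains $O(\sqrt{lD'\ln(lD)}/q)$ on all partial sums.*

Up to logarithms, accuracy $\delta\le1$ therefore costs $\min\{l/\delta^2,\sqrt{lD}/\delta\}$ calls per layer in this regime. No further processing or reuse of the classical record can reduce that cost.

## 5 CONCLUSION

In the black-box model, measuring each branch without bias and adding up the outcomes is essentially the best use of a classical record. Going further requires quantum information to cross the layer boundaries. A gain of $l^\rho$ costs about $\rho^2\ln l$ qubits per coordinate, up to factors $\ln(1/\rho)$, and this cost is attained by spreading weak entanglement over all scales of depth.

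## 6 LIMITATIONS

The factor $\ln(e/\nu)$ between $\rho_-$ and $\rho_+$ remains open. The full trade-off is established only for $q\ge D\ge C\ln^2l$. We count calls and qubits between layers, and make no claim about gate counts or workspace within a layer. The lower bound concerns reporting the stream from black-box branches. It does not constrain algorithms that exploit the internal structure of the branches or output only a class label.

## A SYMBOLS AND CONVENTIONS

Differential entropy $h$ and mutual information $I$ are measured in nats. Cut $t$ separates layers $1,\dots,t$ from the rest. All implied constants are absolute. We use two standard bounds:
$$h(Z)\le\frac D2\ln\frac{2\pi e\,\mathbb E\|Z\|_2^2}{D}\quad(Z\in\mathbb R^D),\qquad \Pr[\chi^2_D>4D]\le e^{-D/2}.\tag{1}$$

## B BASICS OF QUANTUM QUERIES AND COMMUNICATION

### B.1 TRANSLATING A POINTER

**Lemma B.1** *Let $k$ range over a finite set of vectors in $\mathbb R^D$ of norm at most $K$. The unitary $|k\rangle\mapsto e^{-i\langle k,y_t\rangle}|k\rangle$ can be implemented to diamond-norm error $\zeta\le1/2$ with $O(K+\ln(1/\zeta))$ calls to $U_t$.*

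**Proof** This combines Lemmas 5 and 6 of van Apeldoorn et al. (2023, arXiv version). Let $V_k$ prepare the subnormalized vector $k/K$, using a flag qubit of its own. Applying $V_k^\dagger U_t$ controlled on $k$ block-encodes the Hermitian matrix $\mathrm{diag}(\langle k,y_t\rangle/K)$. A block-encoded Hamiltonian can be simulated for time $K$ to error $\zeta$ with $O(K+\ln(1/\zeta))$ uses of the encoding (Low & Chuang, 2019; Gilyén et al., 2019). ∎

### B.2 INFORMATION ACROSS A CUT

We may assume that every outcome in a scheme corresponds to a single Kraus operator. Recording the Kraus index changes neither $q$ nor $M$.

**Lemma B.2** *Let $Y_1,\dots,Y_l$ be independent, with bounded compactly supported densities, and let $U_t$ be a function of $Y_t$. Every $(q,M)$-scheme satisfies $I(Y_{\le t};Y_{>t}\mid R)\le2M\ln2$.*

**Proof** We use the decomposition of Yao (1993) and Kremer (1995). Write $a=y_{\le t}$ and $b=y_{>t}$, and fix a record $r$. The final unnormalized state has the form
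$$\sum_{j=1}^{2^M}\alpha_j(a)\otimes\beta_j(b).$$
Indeed, it starts as one product term. Local operators preserve the form, and each qubit that crosses the cut at most doubles the number of terms. The squared norm $\Pr[r\mid a,b]$ is therefore a sum of $4^M$ products $f(a)g(b)$. So is the posterior density $p(a,b)$.

The conditional expectation operator between the $L^2$ spaces of the two posterior marginals thus has rank at most $4^M$. Its norm is at most one, so its squared Hilbert–Schmidt norm satisfies
$$\iint\frac{p(a,b)^2}{p(a)p(b)}\,da\,db\le4^M.$$
By Jensen's inequality, the posterior mutual information is at most $\ln4^M$. Now average over $r$. ∎

## C IMPLEMENTATION DETAILS OF THE SCHEME

We may assume $l=2^J$, since padding changes only constants. Throughout this appendix $q\ge D\ge C\ln^2l$ with $C$ large, and $\zeta=1/(1000\,l)$. Fix $\rho\in[0,1/4]\cup\{1/2\}$ and put $b=4^\rho$.

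### C.1 THE POINTER STATE

For a dyadic interval $v\subseteq[l]$, let $u_v=\mathbf 1_v/\sqrt{|v|}$. Put $P_j=\sum_{|v|=2^j}u_vu_v^T$ for $0\le j\le J$, and $P_{J+1}=0$. Define
$$\Lambda=I+(b-1)\sum_{j=1}^Jb^{j-1}P_j=\sum_{j=0}^Jb^j(P_j-P_{j+1}).\tag{2}$$
For $\sigma>0$, let $\psi\in L^2(\mathbb R^l)$ be the unit vector proportional to $\exp(-\xi^T\Lambda\xi/4\sigma^2)$. The pointer state is $\Psi=\psi^{\otimes D}$, and station $t$ owns coordinate $t$ of every copy. In each copy, positions have law $N(0,\sigma^2\Lambda^{-1})$ and momenta have law $N(0,\Lambda/4\sigma^2)$.

**Lemma C.1** *The diagonal entries of $\Lambda$ have a common value $\kappa$. Let $V=\sum_{j=0}^J(2/b)^j$. Then $\mathbf 1_{[t]}^T\Lambda^{-1}\mathbf 1_{[t]}\le V$ for all $t$. Moreover:*

- *if $\rho\le1/4$, then $\kappa\le2$ and $V\le4\,l^{1-2\rho}$;*
- *if $\rho=1/2$, then $\kappa=1+J/2$ and $V=J+1$.*

**Proof** By (2), $\kappa=1+(b-1)\sum_{j=1}^Jb^{j-1}2^{-j}$. This is at most $1/(2-b)$ when $b<2$.

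For $j<J$, the range of $P_j-P_{j+1}$ is spanned by the Haar wavelets of length $2^{j+1}$. At most one of them has nonzero inner product with $\mathbf 1_{[t]}$, and the square of that product is at most $2^{j-1}$. Also $\|P_J\mathbf 1_{[t]}\|_2^2\le2^J$. Since $\Lambda^{-1}=\sum_jb^{-j}(P_j-P_{j+1})$, the bound by $V$ follows. The remaining claims are geometric sums. ∎

### C.2 ENTANGLEMENT ACROSS A CUT

**Lemma C.2** *For each cut, $\Psi$ is within distance $\zeta$ of a vector of Schmidt rank at most $\chi$, where*
$$\log_2\chi=\begin{cases}0,&\rho=0,\\ O\big(\rho^2\ln(1/\rho)\,DJ\big),&1/\ln l\le\rho\le1/4,\\ O(DJ\ln J),&\rho=1/2.\end{cases}$$

**Proof** For $\rho=0$ the state is a product, so assume $\rho>0$.

*(1) Reduction to $2J$ modes.* Call a dyadic interval *straddling* if it meets both sides of the cut. There is at most one straddling interval of each length. The maximal non-straddling dyadic intervals $B$ partition $[l]$. At most two of them have any given length, so there are at most $2J$ in all.

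Split the first expression in (2) as $\Lambda_{\rm loc}+\Lambda_{\rm str}$, where $\Lambda_{\rm str}$ collects the terms $u_vu_v^T$ with $v$ straddling. The matrix $\Lambda_{\rm loc}$ is block diagonal over the intervals $B$, and $\Lambda_{\rm loc}u_B=b^iu_B$ when $|B|=2^i$. Each straddling $u_v$ lies in the span of the $u_B$.

Hence $\psi$ is a product of two kinds of factor. For each $B$ there is a function of the zero-sum part of $\xi|_B$. There is also one function of the variables
$$z_B=b^{i/2}\langle u_B,\xi\rangle/\sigma .$$
This change of variables acts separately on the two sides of the cut. Only the last factor is entangled, and it is proportional to
$$\exp\Big(-\tfrac14z^T\big(I+(1-1/b)\,T^TT\big)z\Big).$$
Here $T_{v,B}=(b/2)^{(j-i)/2}$ if $v$ is straddling, $B\subset v$, $|v|=2^j$ and $|B|=2^i$. All other entries of $T$ are zero.

Let $\tau=\sum_{k=1}^J(b/2)^{k/2}$. The row sums of $T$ are at most $2\tau$ and its column sums are at most $\tau$, so $\|T\|^2\le2\tau^2$. For $\rho\le1/4$ we have $\tau\le5.3$ and $1-1/b\le\rho\ln4$. The eigenvalues of $(1-1/b)T^TT$ therefore lie in $[0,\eta_*]$, where
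$$\eta_*=80\rho\quad(\rho\le1/4),\qquad\eta_*=J^2\quad(\rho=1/2).$$

*(2) Counting excitations.* Expand in the Hermite basis with ground state $e^{-z^2/4}$. Let $N$ be the total Hermite degree over all modes of all $D$ copies. Rotations of $z$ preserve total degree, so we may diagonalize $T^TT$ when computing the law of $N$.

A mode proportional to $e^{-(1+\eta)z^2/4}$ is a squeezed vacuum. With $a=\eta/(2+\eta)$, it has degree $2n$ with probability $\sqrt{1-a^2}\binom{2n}{n}(a/2)^{2n}$. Its degree thus has generating function
$$g(x)=\Big(\frac{1-a^2}{1-a^2x^2}\Big)^{1/2}=\Big(1+\frac{a^2(x^2-1)}{1-a^2x^2}\Big)^{1/2}.$$
Put $u=1/(2+\eta_*)$, $a_*=\eta_*/(2+\eta_*)=1-2u$ and $x=1+u$. Then $1-a^2x^2\ge u$ and $x^2-1\le3u$, so $g(x)\le e^{3a_*^2/2}$. There are at most $2JD$ modes, and $\ln x\ge u/2$. Markov's inequality gives $\Pr[N>N_0]\le\zeta^2$ for
$$N_0=\Big\lceil\frac2u\big(3a_*^2JD+2\ln(1/\zeta)\big)\Big\rceil .$$

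*(3) Truncation.* Project onto $N\le N_0$. This moves the state by at most $\zeta$. In the original modes $z_B$, the left side now has at most $\chi=\binom{2JD+N_0}{N_0}$ occupation patterns, which bounds the Schmidt rank.

If $1/\ln l\le\rho\le1/4$, then $\rho^2D\ge1$, $u\ge1/22$ and $a_*\le40\rho$. Hence $N_0=O(\rho^2JD)$. The claim follows from $\ln\chi\le N_0\ln(e+2eJD/N_0)$, whose right side increases with $N_0$.

If $\rho=1/2$, then $N_0=O(J^3D)$, and $\ln\chi\le2JD\ln\big(e+eN_0/(2JD)\big)=O(JD\ln J)$. ∎

### C.3 THE FORWARD PASS

**Lemma C.3** *In each case of Lemma C.2 there is a single-pass $(q,\lceil\log_2\chi\rceil)$-scheme with the following property. Even for adaptively chosen $U_t$, with probability at least $0.9$ all partial sums have root-mean-square error $O(\sqrt{\kappa VD}/q)$ and $\ell_\infty$ error $O(\sqrt{\kappa VD\ln(lD)}/q)$.*

**Proof** Take $K=q/C_1$ for a large constant $C_1$, and $\sigma=\sqrt{\kappa D}/K$.

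*(1) Ideal process.* Start from $\Psi$. At step $t$, translate register $t$ by $y_t$ and measure its position. This is equivalent to measuring first and then adding $y_t$. The outcomes are therefore $y_t+\xi_t$ with $\xi\sim|\Psi|^2$, however $y_t$ depends on earlier outcomes.

Round each outcome to a finite grid of spacing $\sigma/l$, wide enough that overflow has total probability at most $0.01$. Let $\hat S_t$ be the sum of the first $t$ rounded outcomes. By Lemma C.1, the entries of $\xi_1+\dots+\xi_t$ are independent centred Gaussians with a common variance at most $\sigma^2V$. Rounding adds at most $\sigma$ to each entry. By (1), Gaussian tails and a union bound, the claimed errors hold with probability at least $0.97$.

*(2) Finite registers.* Divide momentum space $\mathbb R^D$ into cubes of side $w$. Let $Q_t$ project register $t$ onto the span of the indicator functions of those cubes whose centres have norm at most $K$. As $w\to0$, the quantity $\|(I-Q_t)\Psi\|^2$ tends to the probability that the momentum has norm above $K$. By (1), that probability is at most $e^{-D/2}<\zeta^2$. Choose $w\le\zeta/\sqrt D$ so small that $\|(I-Q_t)\Psi\|\le\zeta$ for all $t$.

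Translation multiplies by $e^{-i\langle k,y_t\rangle}$ in momentum space. On the range of $Q_t$, replacing $k$ by the centre of its cube changes this operator by at most $\zeta$. Lemma B.1 implements the result to error $\zeta$ with $O(K+\ln l)\le q$ calls. The rounded position measurement restricts to a finite POVM on the range of $Q_t$.

*(3) Small memory.* We use the standard truncation and sequential preparation of matrix product states (Verstraete & Cirac, 2006; Schön et al., 2005). By Lemma C.2, for each cut $t$ there is a projector $\Pi_t$ on registers $1,\dots,t$, of rank at most $\chi$, with $\|(I-\Pi_t)\Psi\|\le\zeta$. Put
$$\Psi'=Q_1\cdots Q_l\,\Pi_1\cdots\Pi_{l-1}\Psi .$$
Telescoping gives $\|\Psi'-\Psi\|\le2l\zeta$. Every operator applied after $\Pi_t$ acts on one side of cut $t$. Hence $\Psi'$ has Schmidt rank at most $\chi$ at every cut.

Let $W_t$ be the support of the reduced state of $\Psi'$ on registers $t+1,\dots,l$, with $W_0=\mathrm{span}(\Psi')$ and $W_l=\mathbb C$. Then $\dim W_t\le\chi$ and
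$$W_{t-1}\subseteq\mathrm{range}(Q_t)\otimes W_t .$$
Station $t$ receives a memory encoding $W_{t-1}$ and applies this inclusion as an isometry. It translates and measures its own register, then passes on the memory encoding $W_t$.

The result is the process of step (1), run on $\Psi'/\|\Psi'\|$ with approximate translations. Its total variation distance from the ideal process is at most $4l\zeta+2l\zeta<0.01$. ∎

## D PROOF OF THEOREM 3.2

### D.1 TWO SUMMANDS

**Lemma D.1** *Let $A,B\in\mathbb R^D$ be bounded random vectors with finite joint and marginal entropies, and let $\iota=I(A;B)$. Then*
$$h(A+B)\ \ge\ \frac{h(A)+h(B)}2+\frac D2\ln2-\iota-\sqrt{D\iota/2}.$$
*The same holds when all terms are conditioned on a further variable.*

**Proof** Add independent Gaussian noises of variance $\tau$ to $A$ and $B$. This does not decrease $h(A)$ or $h(B)$, and does not increase $\iota$. Entropy is upper semicontinuous under weak convergence with convergent second moments. It therefore suffices to prove the inequality for the smoothed vectors and let $\tau\to0$.

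The smoothed marginals have positive smooth densities. Write $A=T_1(G_1)$ and $B=T_2(G_2)$, where $T_1,T_2$ are the Knothe–Rosenblatt maps from the standard Gaussian. These are triangular diffeomorphisms whose Jacobians have positive diagonals. Each $G_j$ is standard Gaussian, and $I(G_1;G_2)=\iota$. With $g=\frac D2\ln(2\pi e)$,
$$h(A)=g+\mathbb E\ln\det T_1'(G_1),\qquad h(B)=g+\mathbb E\ln\det T_2'(G_2).$$

Put $G_\pm=(G_1\pm G_2)/\sqrt2$. For fixed $G_-$, the vector $(A+B)/\sqrt2$ is a triangular function of $G_+$ with Jacobian $(T_1'+T_2')/2$. The diagonal is positive, so this function is injective. Change variables and apply the AM–GM inequality to each diagonal entry:
$$h\Big(\frac{A+B}{\sqrt2}\Big)\ \ge\ h\Big(\frac{A+B}{\sqrt2}\,\Big|\,G_-\Big)\ \ge\ h(G_+\mid G_-)+\frac{h(A)+h(B)}2-g.\tag{3}$$

Let $r=\mathbb E\langle G_1,G_2\rangle/D$. By (1), $h(G_\pm)\le g+\frac D2\ln(1\pm r)$. Also $h(G_+,G_-)=2g-\iota$. Subadditivity gives $\iota\ge-\frac D2\ln(1-r^2)\ge Dr^2/2$. Consequently
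$$h(G_+\mid G_-)=2g-\iota-h(G_-)\ \ge\ g-\iota-\frac{D|r|}2\ \ge\ g-\iota-\sqrt{D\iota/2}.$$
Substituting in (3) proves the inequality. The conditional version follows by averaging, since the square root is concave. ∎

### D.2 RESOLVING DEPENDENCE BY DISTANCE

For the rest of this appendix, all entropies and informations are conditioned on $R$. They are finite by the density assumption. Inside them, an interval $A$ stands for $(Y_t)_{t\in A}$. We write $S_A=\sum_{t\in A}Y_t$.

For $s<t$, define
$$i_{st}=I(Y_s;Y_t\mid Y_{s+1},\dots,Y_{t-1})\ge0.$$
Let $A,G,B$ be consecutive intervals, with $G$ possibly empty. Applying the chain rule outward from $G$ on both sides gives
$$I(A;B\mid G)=\sum_{s\in A,\ t\in B}i_{st}.\tag{4}$$
Apply (4) to the two sides of every cut and sum. This gives the budget
$$\sum_{s<t}(t-s)\,i_{st}\le l\mu D.\tag{5}$$

### D.3 ONE SCALE

Define $n_0=1$, $w_j=\lfloor\epsilon n_j\rfloor$ and $n_{j+1}=2n_j+w_j$. A *$j$-block* is an interval of length $n_j$. Its *frame* consists of the $w_j$ sites on each side of it. For a $j$-block $A$, put
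$$\phi_j(A)=h(S_A\mid\text{frame of }A).$$
Since $w_0=0$, every $0$-block has $\phi_0\ge Dh_0$.

A $(j+1)$-block and its frame split into seven consecutive intervals
$$P,\ L,\ A,\ G,\ B,\ N,\ Q.$$
Here $A$ and $B$ are $j$-blocks, $|L|=|G|=|N|=w_j$, and $|P|=|Q|=w_{j+1}-w_j$. The block is $AGB$, with frame $PLNQ$. The frames of $A$ and $B$ are $LG$ and $GN$. Define
$$\iota_G=I(PLA;BNQ\mid G),\qquad\iota_L=I(P;AGBNQ\mid L),\qquad\iota_N=I(PLAGB;Q\mid N).$$

**Lemma D.2** *With this notation,*
$$\phi_{j+1}(AGB)\ \ge\ \frac{\phi_j(A)+\phi_j(B)}2+\frac D2\ln2-2\iota_G-\frac{\iota_L+\iota_N}2-\sqrt{D\iota_G/2}.$$

**Proof** Let $F=PLGNQ$. Conditioning also on $G$ gives
$$\phi_{j+1}(AGB)\ge h(S_A+S_B\mid F).$$
By data processing and the chain rule, $I(S_A;S_B\mid F)\le I(A;B\mid F)\le\iota_G$. Next,
$$\begin{aligned}\phi_j(A)-h(S_A\mid F)&\le I(A;PNQ\mid LG)\\&=I(A;NQ\mid LG)+I(A;P\mid LGNQ)\ \le\ \iota_G+\iota_L .\end{aligned}$$
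Symmetrically, $\phi_j(B)-h(S_B\mid F)\le\iota_G+\iota_N$. Now apply Lemma D.1 to $S_A$ and $S_B$, conditioned on $F$. ∎

### D.4 SUMMING OVER SCALES

Let $H$ be the largest index with $n_H\le l/4$. An $H$-block with its frame has length at most $l/2$, so it fits in $[l]$ in at least $l/2$ positions. Choose one uniformly at random and call the block $E$. Split $E$ recursively into a binary tree of blocks.

Fix a node of this tree at level $j+1$, and one of its three gaps $L,G,N$. By (4), the corresponding $\iota$ is a sum of terms $i_{st}$ with $s$ and $t$ on opposite sides of that gap. Each such pair satisfies
$$\epsilon n_j<w_j+1\le t-s<n_{j+1}+2w_{j+1}\le5n_j .$$
A given pair occurs only if the cut at the left edge of the gap lies between $s$ and $t$. This has probability at most $2(t-s)/l$. Hence each of $\iota_G,\iota_L,\iota_N$ has expectation at most
$$m_j=\frac2l\sum_{\epsilon n_j<t-s<5n_j}(t-s)\,i_{st}.$$
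Since $n_{j+1}\ge2n_j$, each pair contributes to at most $\lambda=\log_2(10/\epsilon)$ of the $m_j$. By (5),
$$\sum_jm_j\le2\lambda\mu D .$$

Iterate Lemma D.2 down the tree and take expectations. Jensen's inequality and Cauchy–Schwarz give
$$\begin{aligned}\mathbb E\,\phi_H(E)&\ge Dh_0+\frac{HD}2\ln2-\sum_{j<H}\Big(3m_j+\sqrt{Dm_j/2}\Big)\\&\ge D\Big(h_0+\frac H2\ln2-6\lambda\mu-\sqrt{H\lambda\mu}\Big).\end{aligned}\tag{6}$$

Let $E^-$ and $E^+$ be the sites to the left and right of $E$. Then
$$I(E;E^-E^+)=I(E;E^-)+I(E;E^+\mid E^-)\le2\mu D.$$
So for every position of $E$,
$$h(S_{[l]})\ \ge\ h(S_E\mid E^-E^+)\ \ge\ h(S_E)-2\mu D\ \ge\ \phi_H(E)-2\mu D.\tag{7}$$

Finally, $2^H\le n_H\le l/4$, so $H+1\le\log_2l$. Also $l/4<n_{H+1}\le(2+\epsilon)^{H+1}$, so
$$H\ln2\ \ge\ \ln l-\ln8-\frac\epsilon2\log_2l .$$
Combining this with (6) and (7) proves Theorem 3.2. ∎

## E PROOF OF THEOREM 3.1 AND COROLLARY 4.1

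### E.1 THE HARD DISTRIBUTION

Put $\gamma=D/q\le1$ and $s=\gamma/\sqrt D=\sqrt D/q$. Draw the angles $\theta_{t,i}$ independently and uniformly from $[-\gamma,\gamma]$, and set
$$Y_{t,i}=\frac{\sin\theta_{t,i}}{\sqrt D}.$$
The unitary $U_t$ first prepares $|1\rangle\otimes D^{-1/2}\sum_i|i\rangle$ by a fixed circuit. Controlled on $i$, it then rotates the flag by $\theta_{t,i}$, sending $|1\rangle$ to $\sin\theta_{t,i}|0\rangle+\cos\theta_{t,i}|1\rangle$.

The $Y_t$ are independent and centred, with bounded compactly supported densities. Since $2\cos1>1$,
$$h(Y_t)\ge D\ln s,\qquad\mathbb E\|Y_t\|_2^2\le Ds^2.\tag{8}$$

**Lemma E.1** *Every $(q,M)$-scheme satisfies $h\big(Y_t\mid R,(Y_{t'})_{t'\ne t}\big)\ge D(\ln s-9)$.*

**Proof** Fix the other branches and purify all measurements. The scheme becomes $q$ calls to $U_t$ interleaved with fixed isometries. Up to fixed unitaries, each call is $e^{iZ(\theta_t)}$, where $Z$ is linear in $\theta_t$ and $\|Z(\theta_t)\|\le\gamma$.

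Expand the final state as a power series in $\theta_t$. Its homogeneous part of degree $m$ has norm at most $(q\gamma)^m/m!=D^m/m!$. Let $W_n$ be the span of the coefficient vectors of degree at most $n$. Then
$$\dim W_n\le\binom{n+D}{D}\le2^{n+D}.$$
The distance of the final state from $W_n$ is at most $\sum_{m>n}D^m/m!\le2^{-n}e^{2D}$.

Let $\omega$ be the final state averaged over $\theta_t$. Let $\Pi_n$ project onto $W_n\ominus W_{n-1}$, with $W_{-1}=0$. Then
$$\bar n:=\sum_nn\operatorname{Tr}(\omega\Pi_n)\le\sum_{n\ge0}\min\{1,4^{-n}e^{4D}\}\le3D+2 .$$
The operator $\omega'=\sum_n2^{-(2n+D+1)}\Pi_n$ has trace at most one. The von Neumann entropy of $\omega$ is therefore at most
$$-\operatorname{Tr}\omega\ln\omega'=(2\bar n+D+1)\ln2\le9D .$$
By Holevo's bound, $I\big(Y_t;R\mid(Y_{t'})_{t'\ne t}\big)\le9D$. Combine this with (8). ∎

### E.2 FROM ENTROPY TO ERROR

**Lemma E.2** *Let $S\in\mathbb R^D$ satisfy $\mathbb E\|S\|_2^2\le Da^2$ and $h(S\mid W)\ge D(\ln a-\Delta)$, where $\Delta\ge0$. Suppose that some function $\hat S$ of $W$ has $\|\hat S-S\|_{\rm rms}\le\delta$ with probability $p\ge2/3$. Then $\delta\ge a\,e^{-3(\Delta+3)/2}$.*

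**Proof** Condition on the indicator of success, which costs at most $\ln2$. Apply (1) to $S-\hat S$ on success and to $S$ on failure:
$$\frac{h(S\mid W)}D\ \le\ \ln2+\frac p2\ln(2\pi e\delta^2)+\frac{1-p}2\ln\frac{2\pi ea^2}{1-p}\ \le\ \ln a-p\ln\frac a\delta+3 .$$
Hence $p\ln(a/\delta)\le\Delta+3$. ∎

### E.3 COMPLETING THE PROOFS

**Proof of Theorem 3.1(a)** Run the scheme on the distribution of Section E.1. Given $Y_2,\dots,Y_l$, an estimate of $S_l$ yields an estimate of $Y_1$ with the same error. Lemmas E.1 and E.2, with $a=s$ and $\Delta=9$, give $\delta=\Omega(s)$.

Now let $\nu\le1$. Given each record, the branches have a bounded compactly supported joint density. By Lemmas E.1 and B.2, Theorem 3.2 applies with
$$h_0=\ln s-9,\qquad\mu=\frac{2M\ln2}D\le2\nu\ln l .$$
If $\nu>0$, take $\epsilon=\sqrt\nu/2$, so that $\lambda=O(\ln(e/\nu))$. If $\nu=0$, let $\epsilon\to0$. Since $\nu\ln(e/\nu)\le1$, the three nonconstant loss terms in Theorem 3.2 are all $O(\rho_+(\nu)\ln l)$. Thus
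$$h(S_l\mid R)\ \ge\ D\Big(\ln(s\sqrt l)-11-O\big(\rho_+(\nu)\ln l\big)\Big).$$
By (8) and independence, $\mathbb E\|S_l\|_2^2\le Dls^2$. Lemma E.2 with $a=s\sqrt l$ completes the proof. ∎

**Proof of Theorem 3.1(b) and (c)** For (b), take $\rho=c\,\rho_-(\nu)$ with $c\le1/4$ small. If $\rho<1/\ln l$, use $\rho=0$ instead. That choice needs no memory and changes the bound by a factor at most $e$. Otherwise
$$\rho^2\ln(1/\rho)=O\big(c^2\ln(1/c)\big)\,\nu,$$
so Lemma C.2 gives $\log_2\chi\le\nu D\ln l=M$ once $c$ is small enough. Lemmas C.1 and C.3 give error $O\big((\sqrt D/q)\,l^{1/2-\rho}\big)$.

For (c), take $\rho=1/2$. Then $\log_2\chi=O(D\ln l\,\ln\ln l)$ and $\sqrt{\kappa V}=O(\ln l)$. ∎

**Proof of Corollary 4.1** For the lower bound, restrict the branches to $D'$ coordinates and apply Theorem 3.1(a) in dimension $D'$. The assumption on $M$ gives $\rho_+(\nu)\ln l=O(1)$. The $\ell_\infty$ error dominates the root-mean-square error on those coordinates.

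If $q\ge D$, the upper bound is Theorem 3.1(b) with $M=0$. If $q<D$, we use a measurement of classical-shadow type (Huang et al., 2020). One controlled call prepares
$$\frac1{\sqrt2}\Big(|{\perp}\rangle+\sum_iy_{t,i}|i\rangle+|\text{rest}\rangle\Big),$$
where $|{\perp}\rangle$ is the branch in which $U_t$ is not applied, and $|\text{rest}\rangle$ is orthogonal to $|{\perp}\rangle$ and to every $|i\rangle$.

For $z\in\{\pm1\}^D$, let $|\varphi_z\rangle=|{\perp}\rangle+\sum_iz_i|i\rangle$. The operators $2^{-D}|\varphi_z\rangle\langle\varphi_z|$ sum to a projector. Complete them to a POVM with one more outcome, labelled $z=0$. Each $z\ne0$ has probability $2^{-D-1}(1+\langle z,y_t\rangle)^2$, so $\mathbb Ez=y_t$.

Estimate $y_t$ by the average of $q$ such outcomes. In each coordinate, the accumulated error is a martingale with $lq$ increments bounded by $2/q$. The maximal Azuma inequality and a union bound over coordinates give error $O(\sqrt{l\ln(2D)/q})$ on all partial sums, with probability at least $0.9$. ∎
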